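\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\pO}{\textsf{Player~1}}
\newcommand{\pT}{\textsf{Player~2}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\epsilon}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\Pow}{\mathcal{P}}

\title{A single construction for time-aware uniformization\\ of winning strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-player game of infinite duration, a strategy is uniform for an equivalence relation over histories if it never reacts differently to equivalent histories. Le Roux proved that winning strategies can be made uniform when the relation preserves length, is closed by adding a suffix, and satisfies a closedness condition with respect to the winning set. His theorem also covers continuity, computability and memory, and has a sharper variant under perfect recall. Its proof builds and verifies three strategies separately.

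This article derives the whole theorem from one construction and one winning criterion. The construction is uniform by definition, and the memory bounds are read off it afterwards. The argument also proves the memory bound without perfect recall for arbitrary action sets, whereas the original proof of that bound needs the opponent to have finitely many actions.

\medskip\noindent\textbf{Keywords:} infinite games, uniform strategies, imperfect recall, strategy memory
\end{abstract}

\section{Introduction}

Two players pick actions simultaneously for infinitely many rounds, and the first player wins if the resulting sequence belongs to a given set $W$. Suppose that she has a winning strategy $s$, and let $\sim$ be an equivalence relation over histories. Can she also win while reacting identically to equivalent histories?

Le Roux~\cite[Theorem~1]{LR} showed that she can if $\sim$ is time-aware, closed by adding a suffix, and strongly $W$-closed. (These notions are recalled in Section~\ref{sect:def}.) The new strategy depends on $s$ in a $1$-Lipschitz way, and computably if $\sim$ is computable and the opponent has finitely many actions. If $s$ uses memory $M$ and $\sim$ is recognized by a $2$-tape automaton with states $Q$, some uniform winning strategy uses memory $\Pow(M\times Q)$. Under perfect recall, no powerset is needed.

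The original proof has three parts~\cite[Sections~4--6]{LR}: an incremental construction for perfect recall, a backtracking construction for the general case, and a powerset machine for the general memory bound. Each of them has its own proofs of well-definedness, of uniformity, and of winning. In addition, two machines are matched with their intended meaning by inductive calculations.

This article uses one rule throughout: \emph{among the histories compatible with $s$ and equivalent to the true one, take the least, and play what $s$ plays there.} For the lexicographic order this is Le Roux's backtracking construction. Three observations make the two other parts unnecessary. First, for any well-order the rule is uniform, and it wins provided that, along each run, the selected histories have finitely many prefixes of each length. Second, under perfect recall the lexicographic rule never backtracks. Third, if $M\times Q$ is finite, the powerset bound comes from merely changing the order, so that histories are compared by the memory state of $s$ first.

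The shorter argument also proves more than the original one. The powerset bound is stated in~\cite{LR} without restriction on the action sets, but it is proved there only for finitely many opponent actions, and the author reports being unable to lift this assumption~\cite[Section~6]{LR}. Here the bound is proved as stated.

\paragraph*{Related works}
The closest work is~\cite{LR}, which contains the only earlier proof of the full theorem that I know of. Several ingredients below come from it: the lexicographically least virtual history with Inequality~(\ref{eq:down}), the combination of K\H{o}nig's Lemma with strong $W$-closedness, the fact that weak $W$-closedness is strong under perfect recall, and the memory contents in the perfect-recall and finite cases. They are all reproved. The contribution is their reduction to one construction and one criterion, together with the powerset bound for infinitely many opponent actions.

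Kozachinskiy~\cite{Koz} treats a special case, where histories in a finite arena are equivalent if they have the same colors and the same endpoint. He obtains a better and almost tight memory bound for that case, which is not pursued here. The subset construction, and the way of turning an updatable summary of a word into an automaton, are classical~\cite{RS}. Keeping only the leftmost occurrence of each state, as is done in Section~\ref{sect:memory}, is borrowed from the determinization of B\"uchi automata after Muller and Schupp~\cite{MS} and K\"ahler and Wilke~\cite{KW}.

\paragraph*{Structure of the article}
Section~\ref{sect:def} states the theorem; Section~\ref{sect:common} gives the construction and the winning criterion; Section~\ref{sect:lex} proves both variants of the theorem, memory aside; Section~\ref{sect:memory} proves the memory bounds; Section~\ref{sect:tight}, which the proof does not use, shows that the choice of the order matters.

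\section{Main definitions and results}\label{sect:def}

The terminology is that of~\cite{LR}. The empty word is $\e$, infinite words are in bold, and $w_{\leq n}$ is the prefix of length $n$ of a word $w$.

\paragraph*{Definitions on games}
A \textbf{game} $\langle A,B,W\rangle$ consists of non-empty action sets $A$ for \pO{} and $B$ for \pT{}, and of a set $W\subseteq(A\times B)^\omega$. Finite words over $A\times B$ are \textbf{histories}, and infinite ones are \textbf{runs}. A \textbf{strategy} (of \pO) is a map $s:B^*\to A$. The history that it induces against a word of $B^*$ is given by
\[
h(s,\e):=\e,\qquad h(s,\beta b):=h(s,\beta)\,(s(\beta),b).
\]
For $\bbeta\in B^\omega$, the run $h(s,\bbeta)$ is defined by $h(s,\bbeta)_{\leq n}=h(s,\bbeta_{\leq n})$ for all $n$. The strategy is \textbf{winning} if all these runs belong to $W$.

\paragraph*{Definitions on constraints}
A \textbf{constraint} is an equivalence relation $\sim$ over histories. A \textbf{$\sim$-strategy} is a strategy $s$ such that $s(\beta)=s(\beta')$ whenever $h(s,\beta)\sim h(s,\beta')$. A constraint is called
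\begin{enumerate}
\item \textbf{time-aware} if equivalent histories have the same length;
\item \textbf{closed by adding a suffix} if $\rho\sim\rho'$ implies $\rho\gamma\sim\rho'\gamma$ for every history $\gamma$;
\item \textbf{perfectly recalling} if $\rho\sim\rho'$ and $|\rho|=|\rho'|$ imply $\rho_{\leq n}\sim\rho'_{\leq n}$ for every $n\leq|\rho|$;
\item \textbf{weakly $W$-closed} if any two runs with $\brho_{\leq n}\sim\brho'_{\leq n}$ for every $n$ are both in $W$ or both outside $W$;
\item \textbf{strongly $W$-closed} if $\brho'\in W$ whenever $\brho\in W$ and, for every $n$, some history $\gamma$ satisfies $\brho_{\leq n}\gamma\sim\brho'_{\leq n+|\gamma|}$.
\end{enumerate}

\paragraph*{Definitions on automata}
Automata are deterministic and may have infinitely many states. For a transition function $\delta$, the state reached from the initial state by reading $w$ is written $\delta^+(w)$.

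A strategy $s$ \textbf{uses memory} $M$ if it has a \textbf{memory-aware implementation} $(M,m_0,\sigma,\mu)$, that is, an initial state $m_0\in M$ and maps $\sigma:M\to A$ and $\mu:M\times B\to M$ with $s=\sigma\circ\mu^+$.

For histories of equal length, let $\rho\|\rho'$ be the word of the pairs $(\rho_i,\rho'_i)$. An automaton $((A\times B)^2,Q,q_0,F,\delta)$, with states $Q$ and accepting states $F$, \textbf{$2$-tape recognizes} a time-aware constraint if $\rho\sim\rho'\Leftrightarrow\delta^+(\rho\|\rho')\in F$ for all $\rho,\rho'$ of equal length.

\paragraph*{Main result}
Consider a map from strategies to functions with domain $B^*$. It is \textbf{$1$-Lipschitz} if, for every $n$, the values of its output on words of length at most $n$ depend only on the values of its input on such words. It is \textbf{computable} if one algorithm evaluates the output given the input strategy as an oracle.

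\begin{theorem}[{\cite[Theorem~1]{LR}}]\label{thm:main}
Let $\langle A,B,W\rangle$ be a game, and let $\sim$ be a time-aware constraint that is closed by adding a suffix.
\begin{enumerate}
\item \textbf{Stronger variant.} Suppose that $\sim$ is perfectly recalling and weakly $W$-closed. One can assign a map $f_s:B^*\to B^*$ to every strategy $s$ so that the following hold.
\begin{enumerate}
\item $s\circ f_s$ is a $\sim$-strategy, and it wins if $s$ does.
\item $s\mapsto f_s$ is $1$-Lipschitz.
\item Each $f_s$ preserves length and the prefix relation.
\item $s\mapsto s\circ f_s$ is $1$-Lipschitz.
\item For finite $B$ and computable $\sim$, the map $s\mapsto f_s$ is computable, so $s\circ f_s$ is computable whenever $s$ is.
\item If $s$ uses memory $M$ and an automaton with accepting states $F$ $2$-tape recognizes $\sim$, then $s\circ f_s$ uses memory $M\times F$.
\end{enumerate}
\item \textbf{Weaker variant.} Suppose that $\sim$ is strongly $W$-closed. Some map from strategies to strategies has the following properties.
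\begin{enumerate}
\item Its values are $\sim$-strategies, and it sends winning strategies to winning ones.
\item It is $1$-Lipschitz.
\item It is computable for finite $B$ and computable $\sim$.
\end{enumerate}
In addition, if some winning strategy uses memory $M$ and an automaton with states $Q$ $2$-tape recognizes $\sim$, then some winning $\sim$-strategy uses memory $\Pow(M\times Q)$.
\end{enumerate}
\end{theorem}

\paragraph*{Comments on the result}
Outside the computability claims, the sets $A$, $B$, $M$ and $Q$ have arbitrary cardinalities. As in~\cite{LR}, the axiom of choice is assumed. The proof takes three standard facts for granted. Every set can be well-ordered. Every infinite set $X$ is in bijection with $X\times X$. Finally, by K\H{o}nig's Lemma, an infinite prefix-closed set of words with finitely many words of each length contains all the finite prefixes of some infinite word.

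\section{A construction common to both variants}\label{sect:common}

This section defines the uniform strategy and gives a criterion for it to win. From now on, $\sim$ is time-aware and closed by adding a suffix.

Fix a well-order on each $B^n$, and let $s$ be a strategy. A map $f=f_s:B^*\to B^*$ and the strategy $t=s\circ f$ are defined together, by recursion on length. Once $t$ is defined on the proper prefixes of $\beta$, so is the history $h(t,\beta)$. Call $u\in B^*$ a \textbf{candidate} for $\beta$ if $h(s,u)\sim h(t,\beta)$. By time awareness, all candidates lie in $B^{|\beta|}$. Set
\[
f(\beta):=\text{the least candidate for }\beta,\qquad t(\beta):=s(f(\beta)).
\]
Candidates always exist. Indeed, $\e$ is a candidate for $\e$, and
\begin{equation}\label{eq:cand}
f(\beta)b\text{ is a candidate for }\beta b,
\end{equation}
because closedness by adding a suffix gives
\[
h(s,f(\beta)b)=h(s,f(\beta))\,(t(\beta),b)\ \sim\ h(t,\beta)\,(t(\beta),b)=h(t,\beta b).
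\]

Thus \pO{} pretends that her opponent played $f(\beta)$, and she may revise this account later. Against $\bbeta\in B^\omega$, the versions of the first $n$ rounds that she ever adopts form the set
\[
V_n(\bbeta):=\{f(\bbeta_{\leq k})_{\leq n}\mid k\geq n\}\subseteq B^n.
\]

\begin{lemma}\label{lem:common}
For any fixed well-orders, the following hold.
\begin{enumerate}
\item $t$ is a $\sim$-strategy.
\item The maps $s\mapsto f$ and $s\mapsto t$ are $1$-Lipschitz.
\item Let $s$ be winning, $\sim$ be strongly $W$-closed, and $\bbeta\in B^\omega$. If $V_n(\bbeta)$ is finite for every $n$, then $h(t,\bbeta)\in W$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $h(t,\beta)\sim h(t,\beta')$, then $\beta$ and $\beta'$ have the same candidates, so $f(\beta)=f(\beta')$.

2. Up to length $n$, the recursion evaluates $s$ only on words of length at most $n$.

3. The sets $V_n(\bbeta)$ are non-empty and their union is prefix-closed. So K\H{o}nig's Lemma gives $\bu\in B^\omega$ such that each $\bu_{\leq n}$ is a prefix of some $f(\bbeta_{\leq k})$. For these $n$ and $k$, some history $\gamma$ of length $k-n$ satisfies
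\[
h(s,\bu)_{\leq n}\,\gamma=h(s,f(\bbeta_{\leq k}))\sim h(t,\bbeta)_{\leq k}.
\]
As $h(s,\bu)\in W$, strong $W$-closedness yields $h(t,\bbeta)\in W$.
\end{proof}

\section{Both variants without memory awareness}\label{sect:lex}

This section proves Theorem~\ref{thm:main} except for the memory bounds. Well-order $B$ once and for all, and apply the construction to the \textbf{lexicographic} well-orders, which compare two words of $B^n$ at the first position where they differ. By~(\ref{eq:cand}) we have $f(\beta b)\leq_\lex f(\beta)b$. Truncation preserves $\leq_\lex$, so
\begin{equation}\label{eq:down}
f(\beta b)_{\leq n}\ \leq_\lex\ f(\beta)_{\leq n}\qquad\text{for all }n\leq|\beta|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}.2(a)--(c)]
Take the map $s\mapsto t$. By~(\ref{eq:down}), each $V_n(\bbeta)$ is the set of values of a non-increasing sequence in a well-order, so it is finite. Lemma~\ref{lem:common} now gives (a) and (b). For finite $B$ and computable $\sim$, the recursion is an algorithm for $f$ and $t$ with oracle $s$, since $f(\beta)$ is found by testing the finitely many words of $B^{|\beta|}$ in order. This gives (c).
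\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}.1(a)--(e)]
By perfect recall, $\brho_{\leq n}\gamma\sim\brho'_{\leq n+|\gamma|}$ implies $\brho_{\leq n}\sim\brho'_{\leq n}$. So the weakly $W$-closed constraint $\sim$ is strongly $W$-closed, and the previous proof gives (a), (b), (d) and (e).

For (c), recall that $f$ preserves length. By perfect recall, $f(\beta b)_{\leq|\beta|}$ is a candidate for $\beta$. By~(\ref{eq:down}) it is at most the least candidate $f(\beta)$, so it equals $f(\beta)$.
\end{proof}

\section{Both variants with memory-aware strategies}\label{sect:memory}

This section proves the two memory bounds. Call $\varphi:B^*\to Y$ a \textbf{summary} of $t$ if $t(\beta)$ is a function of $\varphi(\beta)$, and $\varphi(\beta b)$ is a function of $\varphi(\beta)$ and $b$. Then $t$ uses memory $Y$: these two functions, extended arbitrarily to $Y$ and $Y\times B$, implement $t$ from the initial state $\varphi(\e)$.

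Let $(M,m_0,\sigma,\mu)$ implement $s$, let $((A\times B)^2,Q,q_0,F,\delta)$ $2$-tape recognize $\sim$, and put $X:=M\times Q$. Let $f$ and $t$ be as in Section~\ref{sect:common}, for any well-orders. The \textbf{label} of $u\in B^{|\beta|}$ for $\beta$ is
\[
\ell_\beta(u):=\bigl(\mu^+(u),\ \delta^+(h(t,\beta)\,\|\,h(s,u))\bigr)\in X.
\]
Call $u$ a \textbf{leader} for $\beta$ if it is the lexicographically least word of $B^{|\beta|}$ with its label. Three properties will be used.
\begin{itemize}
\item[(L1)] The candidates for $\beta$ are the words with label in $M\times F$, and $t(\beta)=\sigma(m)$ where $m$ is the first component of $\ell_\beta(f(\beta))$.
\item[(L2)] If $\ell_\beta(u)=(m,q)$, then $\ell_{\beta b}(uc)=\bigl(\mu(m,c),\ \delta(q,(t(\beta),b),(\sigma(m),c))\bigr)$ for all $b,c\in B$.
\item[(L3)] If $uc$ is a leader for $\beta b$, then $u$ is a leader for $\beta$.
\end{itemize}
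The first two restate the definitions. For (L3), if $v<_\lex u$ had the same label as $u$, then by (L2) the word $vc<_\lex uc$ would have the same label as $uc$.

\begin{proof}[Proof of Theorem~\ref{thm:main}.1(f)]
Keep the lexicographic orders, and let $\varphi(\beta):=\ell_\beta(f(\beta))$. By (L1), it lies in $M\times F$ and determines $t(\beta)$. By Theorem~\ref{thm:main}.1(c), $f(\beta b)$ extends $f(\beta)$. Hence $f(\beta b)=f(\beta)c$ for the least $c$ such that $\ell_{\beta b}(f(\beta)c)\in M\times F$, and this label is $\varphi(\beta b)$. By (L2), it is determined by $\varphi(\beta)$ and $b$. So $\varphi$ is a summary of $t$.
\end{proof}

\begin{proof}[Proof of the memory bound in Theorem~\ref{thm:main}.2]
Let $s$ be winning.

\textbf{Finite $X$:} Fix a total order on $M$. Apply the construction to the well-orders that compare words $u\in B^n$ by $\mu^+(u)$ first and break ties lexicographically. Then $f(\beta)$ is a leader for $\beta$, because any word with the same label is a candidate with the same memory state. By (L3), all elements of $V_n(\bbeta)$ are leaders for $\bbeta_{\leq n}$, so there are at most $|X|$ of them. By Lemma~\ref{lem:common}, $t$ is a winning $\sim$-strategy.

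Let $\varphi(\beta):=\{\ell_\beta(u)\mid u\in B^{|\beta|}\}\in\Pow(X)$. By (L1) and the choice of the order, $t(\beta)=\sigma(m)$ for the least $m$ such that $\varphi(\beta)$ meets $\{m\}\times F$. By (L2), $\varphi(\beta)$ and $b$ then determine $\varphi(\beta b)$. So $\varphi$ is a summary of $t$.

\textbf{Infinite $X$:} Keep the lexicographic orders, for which $t$ is a winning $\sim$-strategy by Section~\ref{sect:lex}. Let $\varphi(\beta)$ be the (possibly transfinite) list of the labels of the leaders for $\beta$, in the lexicographic order of these leaders. By (L1), its first entry in $M\times F$ is $\ell_\beta(f(\beta))$, which determines $t(\beta)$. Now go through the words $uc$, with $u$ a leader for $\beta$ and $c\in B$, in lexicographic order. By (L2), the list of their labels for $\beta b$ is determined by $\varphi(\beta)$ and $b$. By (L3), these words include all the leaders for $\beta b$, so keeping the first occurrence of each label leaves $\varphi(\beta b)$. So $\varphi$ is a summary of $t$.

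A list without repetition is determined by the set of the pairs $(x,y)$ of entries with $x$ no later than $y$. Since $X\times X$ is in bijection with $X$, the values of $\varphi$ can thus be coded injectively in $\Pow(X)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Two comments relate it to the original one. First, the three strategies of~\cite{LR} have all reappeared. The incremental one and the backtracking one come from the lexicographic order, and the powerset one from the order that compares memory states first. Since each is defined from the set of candidates, its uniformity needs no induction and no analysis of a machine. Second, finiteness of $B$ was used in~\cite[Section~6]{LR} to apply K\H{o}nig's Lemma. For finite $X$ the bound on the number of leaders replaces it, and for infinite $X$ the lexicographic strategy already fits in the allowed memory.

\section{A tightness result}\label{sect:tight}

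This section shows that the finiteness assumption cannot be deleted from Lemma~\ref{lem:common}.3, even under perfect recall.

\begin{proposition}\label{prop:tight}
There are a game $\langle\{0,1\},\N,W\rangle$, a constraint satisfying the assumptions of Theorem~\ref{thm:main}.1, a winning strategy $s$, and well-orders on the sets $\N^n$ for which $t$ is not winning.
\end{proposition}

\begin{proof}
Let $W$ consist of the runs where \pO{} plays $1$ at least once, and let two histories be equivalent if they carry the same sequence of \pO{} actions. This constraint has all five properties of Section~\ref{sect:def}. Let $s(u):=1$ if $u$ is non-empty and its first letter is at most $|u|$, and $s(u):=0$ otherwise. This strategy is winning.

Put $w_0:=\e$, let $w_n$ be the letter $n+1$ followed by $n-1$ zeros for $n\geq1$, and well-order each $\N^n$ with least element $w_n$. Note that $s$ is $0$ on $w_n$ and on all its prefixes. If $t$ is $0$ on the proper prefixes of $\beta\in\N^n$, then $w_n$ is a candidate for $\beta$, so $t(\beta)=s(w_n)=0$. By induction, $t$ never plays $1$.
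\end{proof}

In this example one may implement $s$ with $M=\N^*$ and $\mu^+$ the identity. The orders above then compare memory states first, for a suitable well-order on $M$. So the argument for finite $X$ in Section~\ref{sect:memory} does not extend to an arbitrarily well-ordered infinite memory, which is why the lexicographic order is used in the infinite case.

\end{document}
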